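# How Far Can Scoring Rules Be Tailored? Global Guarantees for Curvature Matching, with an Application to Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper scoring rule can be tailored to a downstream task by matching the local curvature of the task error. This construction has had no general guarantee for misspecified models, whose predictions may lie far from the truth. We compare it with all learning algorithms. Consider a binary task whose error is roughly quadratic over bounded changes in log-odds, with probabilities in $[\eta,1-\eta]$. If some algorithm always comes within a factor $\alpha>1$ of the best candidate model, then curvature matching comes within a factor
$$\exp\Big((2+o(1))\sqrt{\ln\alpha\,\ln(1/\eta)}\Big).$$
No loss improves this bound, including the constant $2$. For tasks given by algebraic formulas, the factor drops to $O(\ln(1/\eta))$. The phenomenon is specific to two classes: with three or more, a constant factor can be attainable while every loss has a factor polynomial in $1/\eta$. As an application, the rule that Plaud et al. (2026) derived for inverse probability weighting is optimal for their error bound among all algorithms, up to an absolute constant.

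## 1 Introduction

Estimated probabilities are often passed to a second procedure, such as a treatment effect estimator. That procedure determines how much an error costs, and its cost can differ greatly from the log-loss used in training.

Plaud et al. (2026) address this in two steps. They bound the downstream error by an expected task divergence $\mathbb E[D(p(X),\hat p(X))]$. They then train with the proper scoring rule that has the same second derivative as $D$ at $\hat p=p$. Their guarantee is a Taylor expansion, and the first limitation they list is the lack of a global one.

The gap matters because tailoring is most relevant under misspecification. If the model class contains the truth, all strictly proper rules have the same population minimizer. Otherwise the loss decides which errors to tolerate, and these errors need not be small. It is also unclear whether minimizing a loss is the right approach at all. The task error is nonlinear in the unobserved $p(X)$, and for related problems the best known methods use pairwise tests. We therefore ask:

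> *When some learning algorithm can serve a downstream task, can a tailored scoring rule serve it too?*

Up to a sharp subpolynomial factor, the answer is yes for two classes. It is no for three or more. We make four contributions.

- We prove a global guarantee for curvature matching, relative to the best possible learning algorithm (Theorem 3.4). For algebraic tasks, either curvature matching has a logarithmic approximation ratio or every algorithm has a polynomial one (Corollary 3.5).
- We determine the optimal ratio for the error bound of Inverse Probability Weighting (IPW), up to an absolute constant. The tailored rule attains it and the log-loss does not (Theorem 3.6).
- We show that the general guarantee is sharp, even when the loss is chosen freely (Theorem 4.1).
- For any number of classes above two, we construct tasks that can be learned with a bounded ratio but to which no loss can be tailored (Theorem 4.2).

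**Notation.** $\Delta$ is the open simplex on $K$ classes, $\Delta_\eta=\{p:\min_i p_i\ge\eta\}$ for $0<\eta<1/K$, and $L=\ln(1/\eta)$. Hilbert's metric is $h(p,q)=\max_{i,j}\ln\frac{p_iq_j}{q_ip_j}$. For $K=2$ we identify $\Delta$ with $(0,1)$ and write $z_p=\ln\frac p{1-p}$, so that $h(p,q)=|z_p-z_q|$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $\eta$ or on the points involved.

## 2 Related Work and Background

### 2.1 Strictly Proper Scoring Rules

A loss $\ell(t,q)$ scores a prediction $q$ against a label $t$. Its divergence is
$$d_\ell(p,q)=\mathbb E_{T\sim p}[\ell(T,q)-\ell(T,p)].$$
The loss is strictly proper if $d_\ell(p,q)>0$ for $p\ne q$. In that case $d_\ell$ is a Bregman divergence of the convex function $H(p)=-\mathbb E_{T\sim p}\,\ell(T,p)$ (Savage, 1971; Gneiting and Raftery, 2007). For $K=2$, every positive continuous weight $w=H''$ defines such a rule (Buja et al., 2005), and
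$$d_\ell(p,q)=\int_q^p(p-r)\,w(r)\,dr.\tag{1}$$

Under smoothness conditions, Bregman divergences are the only divergences for which the mean always minimizes the expected error (Savage, 1971; Banerjee et al., 2005). Chodrow (2025) gives another exact characterization. Our main theorem is a sharp stability version of the classical one: it describes what remains true when the mean is optimal only up to a factor.

### 2.2 Learning under Misspecification

Approximation ratios are standard in hypothesis selection. In total variation, the optimal ratio is $3$ for learners that must return a candidate and $2$ for unrestricted learners (Yatracos, 1985; Bousquet et al., 2019). Li et al. (2026) obtain an optimal factor $3$ for selection in misspecified regression. These works design an algorithm for one error measure. We ask how much is lost, over a whole class of error measures, by using loss minimization.

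Our formula for the optimal ratio uses two known ideas. One is the birthday-type lower bound, as in Bousquet et al. (2019). The other is prediction by conditional means, which underlies multicalibration and omniprediction (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Our three-class example is inspired by the fact that a partition of the simplex into convex cells need not arise from a loss (Lambert and Shoham, 2009).

### 2.3 Background on Causal Inference

Consider the IPW estimator of the Average Treatment Effect on $N$ units, with true propensity $p$ and an independently fitted estimate $\hat p$. Assume consistency, unconfoundedness, positivity, and $\mathbb E[Y(t)^2\mid X]\le M^2$. The proof of the mean squared error bound of Plaud et al. (2026) gives
$$\mathrm{MSE}\le C_0+2M^2\,\mathbb E[D_N(p(X),\hat p(X))],\qquad D_N=d_{\rm bias}+d_{\rm var}/N,\tag{2}$$
where $C_0$ does not depend on $\hat p$ and
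$$d_{\rm bias}(p,q)=\frac{(p-q)^2}{q^2}+\frac{(p-q)^2}{(1-q)^2},\qquad d_{\rm var}(p,q)=\frac{(p-q)^2}{p\,q^2}+\frac{(p-q)^2}{(1-p)(1-q)^2}.$$
Their rule $\ell_{\rm IPW}$ has weight $2\big(q^{-2}+(1-q)^{-2}+q^{-3}+(1-q)^{-3}\big)$. Related objectives include covariate balancing scoring rules (Zhao, 2019) and Riesz regression (Chernozhukov et al., 2022).

## 3 Global Guarantees for Tailored Losses

We first treat general tasks (Section 3.1) and then return to IPW (Section 3.2).

### 3.1 General Framework: Comparing Losses with Algorithms

A *task* is a continuous function $D:\Delta\times\Delta\to[0,\infty)$ that vanishes exactly on the diagonal. A *source* is a law of $(X,T)$, with $X\in[0,1]$, whose conditional class probabilities $p(X)$ lie in $\Delta_\eta$. A *model* is a measurable map $f:[0,1]\to\Delta_\eta$. Its task error is
$$\mathcal E(f)=\mathbb E[D(p(X),f(X))].$$

> **Definition 3.1 (Approximation ratios).**
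>
> (a) The ratio $\rho(\ell,\eta)$ of a loss is the smallest $\rho$ such that, for every source and any two models with finite risk, $\mathbb E\,\ell(T,f(X))\le\mathbb E\,\ell(T,f')$ implies $\mathcal E(f)\le\rho\,\mathcal E(f')$. Here $\ell(T,f')$ abbreviates $\ell(T,f'(X))$.
>
> (b) The optimal ratio $\alpha^*(\eta)$ is the infimum of the $\alpha\ge1$ for which some algorithm, given any finite class $\mathcal F$ of models and $n$ i.i.d. observations, returns a model $\hat f_n$ with
> $$\limsup_{n\to\infty}\ \sup_{\text{sources}}\Big(\mathbb E\,\mathcal E(\hat f_n)-\alpha\min_{f\in\mathcal F}\mathcal E(f)\Big)\le0.$$

Thus a population minimizer of $\ell$ over any model class is within a factor $\rho$ of the best model for the task. The algorithm in (b) is unrestricted. It may be randomized, use unlimited computation, and return a model outside $\mathcal F$.

Curvature is informative only if the quadratic approximation is valid on a definite scale. We ask that it hold, up to a constant, over bounded changes in log-odds.

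> **Assumption 3.2 (Regular task).** There are $\kappa\ge1$ and a continuous field $(g_r)_{r\in\Delta}$ of positive definite quadratic forms such that
> $$\frac1{2\kappa}\,g_r(p-q)\le D(p,q)\le\frac\kappa2\,g_r(p-q)$$
> whenever $h(p,q)\le2$ and $r$ lies on the segment $[p,q]$.

The assumption says nothing about the size of $D$ when $h(p,q)>2$. It holds for the squared Hellinger distance and the squared error in log-odds. It also holds for $(p-q)^2$ times any positive combination of monomials in $p,1-p,q,1-q$ with real exponents, which covers (2).

We call a proper rule *$\kappa$-matched* to $D$ if the assumption holds with $g=\nabla^2H$. **Every regular binary task has a matched rule:** write $g_r(v)=w(r)v^2$ and use (1). If $D$ is $C^2$, its curvature is within a factor $\kappa$ of $w$, so the rule of Plaud et al. is $\kappa^2$-matched.

#### 3.1.1 Computing the Two Ratios

> **Proposition 3.3 (Formulas for the ratios).**
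>
> (a) If $\ell$ is strictly proper on $\Delta_\eta$, then $\rho(\ell,\eta)=\sup(D/d_\ell)\cdot\sup(d_\ell/D)$, with suprema over distinct $p,q\in\Delta_\eta$. Otherwise $\rho(\ell,\eta)=\infty$.
>
> (b) $\alpha^*(\eta)$ is the smallest $\alpha$ such that
> $$\mathbb E\,D(P,\mathbb EP)\le\alpha\,\mathbb E\,D(P,q)\tag{3}$$
> for every $q\in\Delta_\eta$ and every finitely supported random $P\in\Delta_\eta$.

The proof is in Appendix A.1. Bregman divergences satisfy (3) with $\alpha=1$, so $\alpha^*(\eta)\le\rho(\ell,\eta)$ for every loss. Our main result is a converse.

#### 3.1.2 Theoretical Guarantee: From Local Curvature to Global Error

> **Theorem 3.4 (Curvature matching competes with every algorithm).** Let $\ell$ be $\kappa$-matched to $D$, and suppose $\alpha^*(\eta/3)\le\alpha$. Put $A=2+\ln(\kappa^2\alpha)$. For an absolute constant $C$,
> $$\ln\rho(\ell,\eta)\le C\big(\sqrt{AL}+A\ln A\big).\tag{4}$$
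> For fixed $\alpha>1$ and $\kappa$, as $\eta\to0$ and uniformly over such tasks,
> $$\ln\rho(\ell,\eta)\le(2+o(1))\sqrt{L\ln\alpha}.\tag{5}$$

**Proof Sketch.** Inequality (3), applied to two-point laws, compares the cost of a prediction with the cost of one that is closer to the truth. This has two consequences.

*(i) The loss cannot greatly overstate the task error.* The task error dominates each unit log-odds block of the integral (1), up to a constant, and there are $O(L)$ blocks.

*(ii) The loss cannot greatly understate it.* Moving a prediction by $t$ in log-odds multiplies the bound on $D/d_\ell$ by $\alpha$ and adds about $e^t$. The $j$-th move can therefore have length about $j\ln\alpha$. About $2\sqrt{L/\ln\alpha}$ moves cross the whole range. The complete proof is in Appendix A.2.

For a regular binary task with bounded $\alpha^*$, curvature matching thus has ratio $\eta^{-o(1)}$, although it never examines $D$ away from the diagonal. Closed-form tasks admit a stronger statement. Recall that a function is *semialgebraic* if its graph is described by finitely many polynomial equations and inequalities. This covers formulas built from arithmetic operations, roots, maxima and minima.

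> **Corollary 3.5 (Dichotomy for algebraic tasks).** Let $K=2$, let $\ell$ be matched to $D$, and let $D$ and the weight of $\ell$ be semialgebraic. As $\eta\to0$, exactly one of the following holds:
>
> 1. $\alpha^*(\eta)$ is bounded, and $\rho(\ell,\eta)=O(L)$.
> 2. $\alpha^*(\eta)\gtrsim\eta^{-c}$ for some $c>0$.

The proof is in Appendix A.3. The logarithm is needed. For the squared Hellinger distance, convexity and the triangle inequality give (3) with $\alpha=4$, while the matched rule is the log-loss, whose ratio is of order $L$.

### 3.2 Application to Causal Inference

For IPW, both ratios can be computed directly.

> **Theorem 3.6 (Optimality of the IPW rule).** For the task $D_N$, all $N\ge1$ and all $\eta\le1/6$,
> $$\frac1{72\,(\eta+1/N)}\le\alpha^*(\eta)\le\rho(\ell_{\rm IPW},\eta)\le\frac4{\eta+1/N}.$$
> The log-loss has ratio at least $c/(\eta^2L)$, with $c>0$ absolute.

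**Proof.** Expansion shows that $d_{\rm var}$ is the Bregman divergence of $1/p+1/(1-p)$. (It is the excess risk of Riesz regression.) Comparing weights in (1) gives $d_{\rm var}\le d_{\ell_{\rm IPW}}\le2d_{\rm var}$. Term by term, $\eta+1/N\le D_N/d_{\rm var}\le2$ on $\Delta_\eta$. Proposition 3.3(a) gives the upper bound.

For the lower bound, let $P=1/2$ with probability $\eta$, and $P=\eta$ otherwise. Then $\mathbb EP\le3\eta/2$, so
$$\mathbb E\,D_N(P,\mathbb EP)\ge\eta\Big(\frac1{3\eta}-1\Big)^2\ge\frac1{36\eta},\qquad \mathbb E\,D_N(P,\tfrac12)\le2+\frac2{N\eta}.$$
Now apply Proposition 3.3(b).

Finally, $D_N/d_{\rm KL}\gtrsim1/(\eta^2L)$ at $(\frac12,\eta)$, and $D_N/d_{\rm KL}\lesssim1$ at $(\frac12,\frac14)$. ∎

So one loss, which uses neither $N$ nor $\eta$, is within a factor $288$ of every propensity learner for this task.

## 4 The Limits of Tailoring

### 4.1 Two Classes: The Guarantee Is Sharp

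> **Theorem 4.1 (Matching lower bound).** For every $\alpha>1$ there is a smooth binary task, regular with $\kappa=e^4$, such that $\alpha^*(\eta)\le\alpha$ for all $\eta$ and
> $$\ln\inf_\ell\rho(\ell,\eta)=(2+o(1))\sqrt{L\ln\alpha}.$$

**Proof Sketch.** We add to a Bregman divergence a penalty that vanishes near the diagonal and grows as fast as (3) permits. The local values of a proper divergence control its distant values, so no loss can follow this penalty. See Appendix B.1.

The infimum allows a different loss for each $\eta$. The factor in (5) is therefore a cost of loss minimization itself. In the worst case, curvature matching adds nothing to its leading exponent.

### 4.2 Three or More Classes: No Loss May Work

Theorem 3.4 holds for every $K$, provided that a matched rule exists. For $K\ge3$, a field of quadratic forms need not be comparable to any Hessian. This can happen even for a task with bounded optimal ratio.

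> **Theorem 4.2 (Failure beyond two classes).** For every $K\ge3$ and every integer $k\ge1$, there is a smooth regular task with
> $$\sup_\eta\alpha^*(\eta)<\infty\qquad\text{and}\qquad\inf_\ell\rho(\ell,\eta)\gtrsim\eta^{-k}.$$

**Proof Sketch.** Near the boundary of the triangle, the task is almost insensitive to errors along a family of half-lines arranged as a pinwheel. Since these lines are straight, the mean remains nearly optimal. Since they all pass the center on the same side, a Hessian with this structure would give a nonzero integral of an exact differential around the boundary. See Appendix B.2.

## 5 Conclusion

For regular binary tasks, local curvature carries nearly all the information that learning can use. Whenever any algorithm has a bounded approximation ratio, the curvature-matched rule has a subpolynomial one, with the best exponent available to a loss. With three classes this is false, and some tasks require methods beyond the minimization of a fixed loss.

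## Limitations

**Criterion.** The ratios concern the task divergence under worst-case misspecification and with a large training sample. When $D$ only bounds the downstream error, as in (2), optimality refers to that bound. We do not compare convergence rates or computational costs.

**Regularity.** Smoothness and positive curvature cannot replace Assumption 3.2. Appendix B.3 gives a binary counterexample.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.3

**Part (a).** Suppose $d_\ell(p,q)\le0$ for some $p\ne q$. Under the constant source $p$, the constant model $q$ has no larger risk than the perfect model. Hence $\rho=\infty$.

Now let $\ell$ be strictly proper. Ranking models by risk is the same as ranking them by $\mathbb E\,d_\ell(p(X),f(X))$, which gives the upper bound.

For the lower bound, take pairs $(p_1,q_1)$ and $(p_2,q_2)$ off the diagonal. Let $X$ take two values, with conditional probabilities $p_1,p_2$ and masses satisfying $\pi_1d_\ell(p_1,q_1)=\pi_2d_\ell(p_2,q_2)$. The models $(q_1,p_2)$ and $(p_1,q_2)$ have equal risk. The ratio of their task errors is
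$$\frac{D(p_1,q_1)}{d_\ell(p_1,q_1)}\cdot\frac{d_\ell(p_2,q_2)}{D(p_2,q_2)}.$$

**Part (b), necessity.** Fix $P$ and $q$. Put $m=\mathbb EP$ and $\bar D(\cdot)=\mathbb E\,D(P,\cdot)$. Run an algorithm with ratio $\alpha$ on the two constant models $m$ and $q$, and let $\varepsilon_n\to0$ bound its excess error uniformly over sources. Let $X$ be uniform on $[0,1]$.

Write $\mathbb E_0$ for expectation under the source $p\equiv m$. Then $\mathbb E_0D(m,\hat f_n(X))\le\varepsilon_n$. By compactness and continuity, $\hat f_n(X)\to m$ in probability under this source.

Next, split $[0,1]$ into $S$ equal intervals and give $p$ an independent copy of $P$ as its value on each. With probability at least $1-(n+1)^2/S$, the $n$ training points and an independent test point fall in distinct intervals. Conditionally on such points, the training labels are i.i.d. with law $m$, and $p$ at the test point is an independent copy of $P$. Averaging the guarantee over these sources and letting $S\to\infty$ gives
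$$\mathbb E_0\bar D(\hat f_n(X))\le\alpha\bar D(q)+\varepsilon_n.$$
Letting $n\to\infty$ proves (3).

**Part (b), sufficiency.** By uniform continuity, (3) extends to all random $P\in\Delta_\eta$. Partition $\Delta_\eta$ into finitely many pieces of diameter at most $\delta$. Partition $[0,1]$ into cells according to the pieces that contain $f(x)$, for $f\in\mathcal F$. Let $\bar p(x)$ be the conditional mean of $p(X)$ on the cell of $x$.

On each cell, every candidate is within $\delta$ of a constant. Applying (3) cell by cell gives
$$\mathcal E(\bar p)\le\alpha\min_{f\in\mathcal F}\mathcal E(f)+\alpha\,\omega(\delta),$$
where $\omega$ is the modulus of continuity of $D$ on $\Delta_\eta^2$.

Estimate $\bar p$ by the empirical class frequencies in each cell, projected onto $\Delta_\eta$. For a fixed number of cells, the mean absolute error tends to zero uniformly over sources. Letting $\delta\to0$ slowly with $n$ gives the required algorithm. ∎

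### A.2 Proof of Theorem 3.4

#### A.2.1 Reduction to a Chord

By Proposition 3.3(a), it suffices to bound $D/d_\ell$ on both sides, uniformly over chords of $\Delta$. Parametrize a chord affinely by $(0,1)$. The cross-ratio formula for Hilbert's metric gives $h(p,q)=|z_p-z_q|$. The restriction $d$ of $d_\ell$ has the form (1), where $w$ is the second derivative of $H$ along the chord. Distances and lengths below are measured by $h$.

Let $J$ be the part of the chord in $\Delta_\eta$, and let $J^+$ be the set of points of the chord within distance $1$ of $J$. Then $J$ has length at most $2L$. Also $J^+\subset\Delta_{\eta/3}$, since a move of length $1$ changes each probability by a factor of at most $e$.

Assumption 3.2 and Taylor's formula give $\kappa^{-1}\le D/d\le\kappa$ at distance at most $2$. They also show that $w$ varies by a factor of at most $\kappa^2$ on intervals of length $2$.

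We use two elementary facts. First,
$$y-x=y(1-x)\,(1-e^{z_x-z_y}).\tag{6}$$
Second, if $s<s'<p$, $z_{s'}-z_s\le1$ and $z_p-z_{s'}\ge1$, then (6) gives
$$\frac{p-s}{p-s'}\le\frac e{1-1/e}<4.31.\tag{7}$$

Finally, take $p'<m<p$ and $q$ in $J^+$, and put $\lambda=(p-m)/(m-p')$. Applying (3) to the law on $\{p',p\}$ with mean $m$ gives
$$D(p,m)+\lambda D(p',m)\le\alpha\big[D(p,q)+\lambda D(p',q)\big].\tag{8}$$
We treat predictions below the truth. The other case follows from the reflection $r\mapsto1-r$.

#### A.2.2 Bounding the Loss by the Task

We claim that for $q<p$ in $J$, at distance $u$,
$$d(p,q)\le9\kappa\alpha^2(u+1)\,D(p,q).\tag{9}$$
This is immediate for $u\le2$, so assume $u>2$.

Use (8) with the competitor equal to the left endpoint. For $q\le s<s'<p$, it yields
$$D(p,s)\le\alpha D(p,q),\qquad \frac{p-s'}{s'-s}\,D(s,s')\le\alpha D(p,s)\le\alpha^2D(p,q).$$

Let $s_*<p$ be at distance $1$ from $p$. Split $[q,s_*]$ into at most $u$ blocks of length at most $1$. On a block $[s,s']$, Assumption 3.2 gives $w\le2\kappa D(s,s')/(s'-s)^2$. By (7),
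$$\int_s^{s'}(p-r)w(r)\,dr\le2\kappa\,\frac{p-s}{s'-s}\,D(s,s')\le9\kappa\alpha^2D(p,q).$$
The rest of the integral (1) is $d(p,s_*)\le\kappa\alpha D(p,q)$. Summing proves (9).

#### A.2.3 Bounding the Task by the Loss

Define the nondecreasing function
$$\Phi(u)=\sup\{D(p,q)/d(p,q):\ p\in J^+,\ q\in J,\ 0<h(p,q)\le u\}.$$
We know that $\Phi(2)\le\kappa$. We claim that for $t\ge1$ and $u\ge t+1$,
$$\Phi(u)\le\alpha\,\Phi(u-t)+5\kappa^2\alpha\,e^t\,\Phi(t+1).\tag{10}$$

Take $p\in J^+$ and $m\in J$, with $m<p$ at distance at most $u$. If the distance is below $t+1$, the last term of (10) already bounds $D(p,m)/d(p,m)$. Otherwise define $p'$ and $q$ by
$$z_{p'}=z_m-1,\qquad z_q=z_m+t.$$
Then $p'\in J^+$. Also $q\in J$, because $z_q\le z_p-1$. Since $d(p,q)\le d(p,m)$, inequality (8) gives
$$D(p,m)\le\alpha\,\Phi(u-t)\,d(p,m)+\alpha\,\Phi(t+1)\,\lambda\,d(p',q).$$

It remains to show that $\lambda\,d(p',q)\le5\kappa^2e^t\,d(p,m)$. Split $d(p',q)=\int_{p'}^q(r-p')w(r)\,dr$ at $m$.

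*The part over $[m,q]$.* By (6),
$$\lambda\,\frac{r-p'}{p-r}=e^{z_r-z_m}\,\frac{(1-e^{z_m-z_p})(1-e^{z_{p'}-z_r})}{(1-e^{-1})(1-e^{z_r-z_p})}\le2.51\,e^t.$$
This part therefore contributes at most $2.51\,e^t\,d(p,m)$.

*The part over $[p',m]$.* Let $z_{m^+}=z_m+1$, and take extrema of $w$ over $[p',m^+]$. This part contributes at most $\frac12(p-m)(m-p')\max w$, whereas
$$d(p,m)\ge(p-m^+)(m^+-m)\min w.$$
By (6), $(m-p')/(m^+-m)\le e$. Together with (7), this bounds the contribution by $6\kappa^2d(p,m)$.

Since $2.51e^t+6\kappa^2\le5\kappa^2e^t$ for $t\ge1$, (10) follows. Taking $t=1$ shows that $\Phi$ is finite.

#### A.2.4 Solving the Recursion

Let $F=\ln\Phi$. For $u>t+1$, a number $n\le u/t$ of applications of (10) brings the argument down to at most $t+1$. Therefore
$$\Phi(u)\le6\kappa^2n\,\alpha^ne^t\,\Phi(t+1)\le e^{An+t}\,\Phi(t+1).$$
It follows that, for all $u>0$ and $t\ge1$,
$$F(u)\le Au/t+t+F(t+1).$$
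We use three choices of $t$.

- For $u\ge16A$, the choice $t=\sqrt{Au}$ gives $F(u)\le2\sqrt{Au}+F(u/2)$.
- For $4\le u\le16A$, the choice $t=u/2-1$ gives $F(u)\le4A+u/2+F(u/2)$.
- For $u\le4$, the choice $t=1$ gives $F(u)\le4A+1+\ln\kappa$.

Summing over the successive halvings,
$$F(u)\le7\sqrt{Au}+CA\ln A.\tag{11}$$
Combining (9) and (11) at $u=2L$ proves (4).

For (5), put $a=\ln\alpha$ and fix $\varepsilon>0$. By (11), there is $t_0\ge1$, depending only on $\alpha,\kappa,\varepsilon$, such that
$$5\kappa^2\alpha\,e^t\,\Phi(t+1)\le e^{(1+\varepsilon)t}\qquad\text{for }t\ge t_0.$$
Set $t_j=ja/(1+\varepsilon)$ and choose $j_0$ with $t_{j_0}\ge t_0$. Let $u_{j_0}=2$, and $u_j=u_{j-1}+t_j$ for $j>j_0$. Then (10) gives $\Phi(u_j)\le\alpha\Phi(u_{j-1})+\alpha^j$. By induction,
$$\Phi(u_j)\le(\kappa+j)\,\alpha^j,\qquad\text{while}\qquad u_j\sim\frac{aj^2}{2(1+\varepsilon)}.$$
By monotonicity, $F(u)\le(1+o(1))\sqrt{2(1+\varepsilon)au}$. Take $u=2L$ and let $\varepsilon\to0$. The factor in (9) adds only $O(\ln L)$ to $\ln\rho$, so (5) follows. ∎

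### A.3 Proof of Corollary 3.5

We use two standard facts (Bochnak et al., 1998). The supremum of a semialgebraic family is semialgebraic where it is finite. A positive semialgebraic function of $\eta$ is asymptotic to $c\,\eta^s$ at $0$, for some $c>0$ and rational $s$.

Every finitely supported law on an interval is a mixture of laws with the same mean and at most two atoms. It therefore suffices to test (3) on such laws. So $\alpha^*$ is either infinite for all small $\eta$, or semialgebraic. Hence it is bounded or case 2 holds.

Suppose it is bounded. For $h(p,q)\ge2$, put
$$I(r)=|p-r|\,r(1-r)\,w(r),\qquad \hat d(p,q)=\max\{I(r):r\in[p,q],\ h(p,r)\ge1\}.$$
The function $\hat d$ is semialgebraic. By (1), $d_\ell(p,q)$ is the integral of $I$ over the segment with respect to $z_r$.

The function $I$ varies by a bounded factor on intervals of length at most $1$ that stay at distance at least $1/2$ from $p$. On the last unit interval, it is at most a constant times its value at distance $1$ from $p$. Hence, on $\Delta_\eta$,
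$$\hat d\lesssim d_\ell\lesssim L\,\hat d.$$

The supremum of $D/\hat d$ over these pairs in $\Delta_\eta$ is semialgebraic in $\eta$. By (11) it is at most $\eta^{-o(1)}$, so it is bounded. Thus $D\lesssim d_\ell$ for all pairs, using Assumption 3.2 when $h\le2$. Inequality (9) gives $d_\ell\lesssim LD$, and so $\rho=O(L)$. ∎

## Appendix B: Construction of the Extremal Tasks

### B.1 Proof of Theorem 4.1

**1. The task.** Let $a=\ln\alpha$, and define
$$\varphi(u)=e^{-u}-1+u,\qquad \beta(u)=\sqrt{2a(u-2)_+}-2-\frac a2,\qquad \psi_0=(e^\beta-1)_+.$$
Let $\psi(u)$ be the average of $\psi_0(u-s)$ over a smooth probability density supported in $s\in[0,1]$. Put
$$d(p,q)=p\,\varphi(z_p-z_q),\qquad D(p,q)=d(p,q)+p\,\psi(z_p-z_q).$$

Here $d$ is the Bregman divergence of $p\,z_p$, with weight $w(r)=1/(r(1-r)^2)$. We have $D=d$ when $h\le2$. Since $\ln w$ is $2$-Lipschitz in $z_r$, the task is regular with $\kappa=e^4$.

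**2. The optimal ratio.** We first show that, for all real $u$ and $t$,
$$\psi_0(u)\le\alpha\,\psi_0(u-t)+\alpha\,\varphi(-t)+(\alpha-1)\mathbf 1\{u>2\}.\tag{12}$$
This is clear if $\psi_0(u)=0$ or $t\le0$. Otherwise $\beta=\beta(u)>0$ and $u>2$.

If $t\ge\beta+2$, then $\varphi(-t)\ge e^t/2\ge e^\beta$, and (12) holds. If $0<t<\beta+2$, then
$$2a(u-t-2)>(\beta+2+a/2)^2-2a(\beta+2)=(\beta+2-a/2)^2.$$
So $\beta(u-t)\ge\beta-a$, which gives $\alpha\psi_0(u-t)\ge e^\beta-\alpha$. This proves (12).

Average (12) over the shifts, and use $\mathbf 1\{u>2\}\le\varphi(u)$, to obtain
$$\varphi(u)+\psi(u)\le\alpha\big[\varphi(u)+\varphi(-t)+\psi(u-t)\big].$$
Let $m=\mathbb EP$. Substitute $u=z_P-z_m$ and $t=z_q-z_m$, multiply by $P$, and take expectations:
$$\mathbb E\,D(P,m)\le\alpha\big[\mathbb E\,d(P,m)+d(m,q)+\mathbb E\,P\psi(z_P-z_q)\big]=\alpha\,\mathbb E\,D(P,q).$$
The equality is the Bregman identity $\mathbb E\,d(P,q)=\mathbb E\,d(P,m)+d(m,q)$. Hence $\alpha^*(\eta)\le\alpha$.

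**3. Arbitrary losses.** For any loss and any grid $q=s_0<\dots<s_n=p$,
$$d_\ell(p,q)=\sum_{j<n}\frac{(p-s_j)\,d_\ell(s_{j+1},s_j)+(p-s_{j+1})\,d_\ell(s_j,s_{j+1})}{s_{j+1}-s_j}.\tag{13}$$
Indeed, $x\mapsto\mathbb E_{T\sim x}[\ell(T,s_j)-\ell(T,s_{j+1})]$ is affine. It equals $-d_\ell(s_j,s_{j+1})$ at $s_j$ and $d_\ell(s_{j+1},s_j)$ at $s_{j+1}$. Evaluating it at $p$ and summing over $j$ gives (13).

Let $\rho(\ell,\eta)<\infty$, and rescale $\ell$ so that $\sup d_\ell/D=1$. Then $d_\ell\le d$ when $h\le2$. The coefficients in (13) are nonnegative, and $d$ satisfies the same identity, so $d_\ell(1-\eta,\eta)\le d(1-\eta,\eta)$. With $u=2\ln\frac{1-\eta}\eta$, we get
$$\rho(\ell,\eta)\ge\frac{D(1-\eta,\eta)}{d(1-\eta,\eta)}\ge\frac{\psi_0(u-1)}{\varphi(u)}=\exp\big((2+o(1))\sqrt{aL}\big).$$
Theorem 3.4 gives the matching upper bound. ∎

### B.2 Proof of Theorem 4.2

Constants in this section may depend on $k$ and $K$.

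**1. The task for $K=3$.** Identify the plane of the triangle isometrically with $\mathbb C$, with the barycenter at $0$. Subscripts still refer to the three class coordinates. Let $b=1/100$.

Every $q$ with $|q|>b$ can be written uniquely as $q=(b+\mathrm is)\,\nu(q)$, with $s>0$ and $|\nu(q)|=1$. Using a cutoff, extend $\nu$ from $\{|q|\ge2b\}$ to a smooth vector field on the plane. For $|q|\ge2b$, put $\xi=\mathrm i\nu$. In this region $(\nu,\xi)$ is orthonormal,
$$q=b\,\nu+s\,\xi,$$
and $\nu$ is constant along each half-line obtained by varying $s$.

Let $y(q)=(\sum_i1/q_i)^{-1}$. This function is Lipschitz, and $\frac13\min_iq_i\le y(q)\le\min_iq_i$. Define
$$D(p,q)=\langle\nu(q),p-q\rangle^2+\big(y(q)^2+|p-q|^2\big)^k\,|p-q|^2.$$
This task is smooth, and it is convex in $p$.

**2. The optimal ratio is bounded.** We first show that
$$|\nu(m)-\nu(q)|^2\lesssim D(m,q).\tag{14}$$
If $|q|\le4b$ or $|m-q|\ge b$, then $D(m,q)\gtrsim|m-q|^2$, and (14) holds because $\nu$ is Lipschitz. Otherwise let $m'$ be the orthogonal projection of $m$ onto the line $q+\mathbb R\,\xi(q)$. It lies on the same half-line as $q$ and satisfies $|m'|>3b$, so $\nu(m')=\nu(q)$. Since $|m-m'|=|\langle\nu(q),m-q\rangle|$, (14) holds again.

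Next we show that
$$D(p,m)\lesssim D(p,q)+D(m,q).\tag{15}$$
For the first term of $D$, use (14) and
$$\langle\nu(m),p-m\rangle=\langle\nu(m)-\nu(q),p-m\rangle+\langle\nu(q),p-q\rangle-\langle\nu(q),m-q\rangle.$$
For the second, put $R=\max(|p-q|,|m-q|)$ and use $|p-m|\le2R$ and $y(m)\lesssim y(q)+R$.

For $m=\mathbb EP$, (15) and Jensen's inequality give
$$\mathbb E\,D(P,m)\lesssim\mathbb E\,D(P,q)+D(m,q)\le2\,\mathbb E\,D(P,q).$$
By Proposition 3.3(b), $\alpha^*$ is bounded.

**3. The task is regular.** Put $\gamma_r(v)=\langle\nu(r),v\rangle^2+y(r)^{2k}|v|^2$. Let $h(p,q)\le2$ and $v=p-q$. We claim that
$$|v|\lesssim y(q)+|\langle\nu(q),v\rangle|.\tag{16}$$
This is clear if $\min_iq_i\ge1/8$. Otherwise let $q_i<1/8$ be the smallest probability, so that $|q|>2b$. Class $i$ has probability at least $1/4$ at the point $b\nu(q)$, and $s\le1$. Hence $|\xi_i|\ge1/8$. Also $|v_i|\le e^2q_i\lesssim y(q)$. Now $v_i=\langle v,\xi\rangle\xi_i+\langle v,\nu\rangle\nu_i$ gives (16).

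By (16), $D(p,q)\asymp\gamma_q(v)$. For $r\in[p,q]$, (15) then gives
$$D(p,q)\lesssim D(p,r)+D(q,r)\lesssim\gamma_r(v).$$
Conversely, $y(r)\asymp y(q)$, and convexity gives $D(r,q)\le D(p,q)$. So (14) yields $\gamma_r(v)\lesssim D(p,q)$. Assumption 3.2 holds with $g=2\gamma$.

**4. Every loss has a large ratio.** Let $\eta$ be small and $\rho=\rho(\ell,\eta)<\infty$. Rescale $\ell$ so that $D/\rho\le d_\ell\le D$ on $\Delta_\eta$.

The convex function $H$ satisfies $0\le d_\ell(p,q)\lesssim|p-q|^2$. It is therefore differentiable in the interior of $\Delta_\eta$, with locally Lipschitz gradient. By the theorems of Rademacher and Fubini, there is $\sigma\in(\eta,2\eta)$ such that $\nabla H$ has a symmetric derivative $B$ at almost every point of $\partial\Delta_\sigma$. At such a point $q$, letting $p\to q$ gives
$$\frac2\rho\,\gamma_q(v)\le\langle v,Bv\rangle\le2\gamma_q(v).$$
Hence $\langle\nu,B\nu\rangle\ge2/\rho$, $\langle\xi,B\xi\rangle\lesssim\eta^{2k}$ and $\|B\|\lesssim1$. Since $B$ is positive semidefinite, the Cauchy–Schwarz inequality gives $|B\xi|\lesssim\eta^k$.

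Traverse $\partial\Delta_\sigma$ clockwise with unit tangent $\tau$. The outward normal $\mathrm i\tau$ makes an angle of at most $60^\circ$ with $q$. The angle between $q$ and $\xi$ is $\arcsin(b/|q|)<2^\circ$. Therefore $\langle\tau,\nu\rangle=\langle\mathrm i\tau,\xi\rangle\ge1/3$. Expanding $q$ and $\tau$ in the basis $(\nu,\xi)$,
$$\langle q,B\tau\rangle\ge b\,\langle\tau,\nu\rangle\,\langle\nu,B\nu\rangle-C\eta^k\ge\frac{2b}{3\rho}-C\eta^k.$$

But $\langle q,B\tau\rangle$ is the derivative along the curve of the Lipschitz function $\langle q,\nabla H(q)\rangle-H(q)$. Its integral around the closed curve is zero. Hence $\rho\gtrsim\eta^{-k}$.

**5. More classes.** For $K>3$, let $\pi$ merge classes $3,\dots,K$, and write $p_*=\sum_{i\ge3}p_i$. Use the task
$$D(\pi p,\pi q)+\sum_{i\ge3}p_i\ln\frac{p_i/p_*}{q_i/q_*}.$$
The second term is a Bregman divergence and $\pi$ is linear, so (3) holds with the same constant.

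At $r\in[p,q]$, the Hessian form of the second term in the direction $p-q$ is
$$\sum_{3\le i<j}\frac{(p_iq_j-p_jq_i)^2}{r_*\,r_i\,r_j}.$$
This varies by a bounded factor along the segment when $h(p,q)\le2$. The map $\pi$ does not increase $h$, and the sum of the two forms is positive definite. So the task is regular.

On the triangle $p_3=\dots=p_K$, the task reduces to $D$, and every loss restricts to a three-class loss. Step 4 applies with $(K-2)\eta$ in place of $\eta$. ∎

### B.3 The Necessity of Regularity

Let $K=2$, $\delta(q)=q^2(1-q)^2$, and
$$D(p,q)=\sqrt{(p-q)^2+\delta(q)^2}-\delta(q)\asymp\frac{(p-q)^2}{|p-q|+\delta(q)}.$$
This task is smooth and convex in $p$, with positive curvature $1/\delta$. Since $\delta$ is Lipschitz, (15) holds, and so $\alpha^*$ is bounded.

Take a loss with finite ratio, rescaled so that $\sup D/d_\ell=1$. Applying (13) on finer and finer grids gives
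$$d_\ell(\tfrac12,\eta)\ge\int_\eta^{1/2}\frac{1/2-r}{\delta(r)}\,dr\gtrsim\frac1\eta.$$
Since $D\le1$, every loss has ratio $\gtrsim1/\eta$. Thus Assumption 3.2 cannot be dropped from Theorem 3.4. ∎
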